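# Distributed Source Simulation of Quantum States: Single-Letter Bounds, a Strong Converse, and Second-Order Terms Beyond √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed source simulation, parties who cannot communicate turn shared randomness into an approximation of a joint state. George, Hsieh and Chitambar characterized the one-shot cost by a smooth max Wyner common information, and left its strong converse and second-order expansion open. In finite dimensions, we bound the cost of $n$ copies from both sides by smoothed common informations of a single copy. The smoothing radii match asymptotically for full-rank states, and up to a dimensional factor otherwise. This gives an exponential strong converse for every separable state and proves the conjectured equipartition property. For error in purified distance, it also gives the exact second-order term of every full-rank state on the boundary of the separable set. That term is at least of order $\sqrt n\log n$. For each $m\ge2$ we construct a rank-deficient separable state whose second-order term has order $n^{1-1/(2m)}$. For states in the interior of the separable set the correction is $O(\sqrt n)$. There we determine the dispersion exactly when the fidelity tends to zero subexponentially, but not the coefficient at fixed error.

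## I. Introduction

A basic way to measure correlation is to ask how much shared randomness is needed to create it. Wyner [1] answered this for many copies of a classical source and vanishing error. Hayashi [2] extended the answer to separable quantum states. The optimal rate is the common information
$$C(\rho)=\min_{A-X-B}I(AB:X),$$
where $X$ is classical and $A,B$ are in a product state given $X$.

George, Hsieh and Chitambar [3] studied non-vanishing error. Their main theorem bounds the cost in terms of a smooth max common information $C^\varepsilon_{\max}$. On $\rho^{\otimes n}$, this quantity optimizes over all nearby $n$-copy states and all their product decompositions, and it was evaluated only to first order as $\varepsilon\to0$. They conjectured a strong converse. They also observed that a second-order term of the customary size $\sqrt n$ would be captured by bounds of this kind. In this paper we remove the $n$-copy optimization, and find that the second-order term can be much larger than $\sqrt n$.

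**a) Brief Summary of Results.** Theorem 1 gives single-letter upper and lower bounds at finite blocklength. Like the main theorem of [3], it covers uniform and non-uniform seeds, and entangled targets close enough to the separable set. Corollary 2 is the exponential strong converse for separable states. Theorem 3 determines the order of the second-order term for every separable state, up to an additive $O(\sqrt n)$. For full-rank boundary states in purified distance it determines the term itself. Theorem 4 gives the dispersion of interior states in the moderate-deviation regime below the optimal rate. Propositions 5 and 6 supply the examples.

**b) Contribution in Relation to Previous Work.** The closest works are [3] and that of Yu and Tan [4], who proved the exponential strong converse for classical sources. Second-order results are known for some classical problems with auxiliary variables, such as Gray–Wyner and Wyner–Ziv coding [5], [6]. The second-order rate and the strong converse exponent of quantum soft covering are also known [7], [8]. Those results concern a prescribed ensemble, whereas here the local states are arbitrary and may be entangled across copies. Wyderka et al. [9] recently proved an exponential strong converse for a different preparation task, entanglement dilution.

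Several ideas below come from elsewhere. Proving converses through tensorizing functional inequalities follows [10], [11]. Lemma 9 is a multiplicativity statement of the kind King proved for entanglement-breaking maps [12], and its $t=0$ case is due to Harrow and Montanaro [13]. Lemma 8 belongs to Pisier's theory of vector-valued Schatten norms [14]; we give a short proof using interpolation as in [15]. Making an operator separable by mixing it with the identity appears in [16]. Lemma 10 is the standard covering argument, and Lemma 13 adapts the change-of-measure method of [17], [18].

**c) Structure of Paper.** Section II fixes notation and Section III states the results. Section IV introduces a Rényi common information that gives a one-shot converse. Section V proves the finite-blocklength bounds, Section VI derives the asymptotics, and Section VII treats more receivers. The examples are computed in the appendix.

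## II. Technical Background & Notation

**a) General Notation.** Spaces are finite-dimensional, $d=|A||B|$, and logarithms are natural. We write $H$, $D$ and $h$ for the entropy, relative entropy and binary entropy, and $\|\cdot\|_p$ for Schatten (quasi-)norms. The set of product states $\alpha_A\otimes\beta_B$ is $\mathcal P$, and Sep is its convex hull. A state is *interior* if all nearby trace-one Hermitian operators lie in Sep. The other separable states are *boundary* states.

An operator is separable if it is a sum of tensor products of positive semidefinite operators. By [19], $\mathbb 1+X$ is separable whenever $X$ is Hermitian and $\|X\|_2\le1$. Conjugating locally shows that every full-rank product state is interior.

**b) Distance Measures.** Let $F(X,Y)=\|\sqrt X\sqrt Y\|_1^2$ and, for states, $P=\sqrt{1-F}$. We use the following standard facts [20]. The function $\sqrt F$ is jointly concave and monotone in each argument, and $1-\sqrt F\le\frac12\|\rho-\sigma\|_1\le P$ for states. Since $F(X,Y)$ depends only on the spectrum of $XY$,
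$$F(G^{-1/2}XG^{-1/2},G^{1/2}YG^{1/2})=F(X,Y)\qquad(G>0).\tag{1}$$
The Powers–Størmer inequality $\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$ gives
$$2\sqrt{F(X,Y)}\ge\operatorname{Tr}X+\operatorname{Tr}Y-\|X-Y\|_1.\tag{2}$$
For states, the Bures distance $\min_U\|\sqrt\sigma-\sqrt{\sigma'}U\|_2$ is at most $\sqrt2P(\sigma,\sigma')$. Hence
$$\big|\sqrt{F(\rho,\sigma)}-\sqrt{F(\rho,\sigma')}\big|\le\min\big\{\sqrt2P(\sigma,\sigma'),\ \|\sigma-\sigma'\|_1^{1/2}\big\},\tag{3}$$
$$|H(\sigma)-H(\sigma')|\le c_d\,P(\sigma,\sigma').\tag{4}$$
For (4), the ordered eigenvalues of $\sqrt\sigma$ and $\sqrt{\sigma'}$ differ by at most the Bures distance, and $z\mapsto z^2\log z^2$ is Lipschitz on $[0,1]$.

**c) Common Information.** For $\sigma\in\mathrm{Sep}$ we have $C(\sigma)=H(\sigma)-g(\sigma)$, where
$$g(\sigma)=\max\Big\{\sum_xp_xH(\sigma_x):\ \sigma=\sum_xp_x\sigma_x,\ \sigma_x\in\mathcal P\Big\}.$$
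The convex hull of $\{(\sigma,H(\sigma)):\sigma\in\mathcal P\}$ is compact. Thus the maximum is attained, and $g$ is concave and upper semicontinuous.

For a target state $\rho$ and $s\ge0$, define
$$W(s)=\min_\sigma C(\sigma),\qquad\Gamma(s)=\max_\sigma g(\sigma),$$
both over $\sigma\in\mathrm{Sep}$ with $F(\rho,\sigma)\ge e^{-s}$. If there is no such $\sigma$, set $W(s)=\infty$. Where they are finite, $W$ is right-continuous by compactness, and $\Gamma$ is nondecreasing and concave because $g$ and $\log F(\rho,\cdot)$ are concave. By (4),
$$|W(s)-H(\rho)+\Gamma(s)|\le c_d\sqrt s.\tag{5}$$
For separable $\rho$, put $\Delta(s)=C(\rho)-W(s)$.

**d) Operational Quantities.** A *code of size $M$* outputs $\sum_{i=1}^Mp_i\,\alpha_i\otimes\beta_i$, where $\alpha_i$ and $\beta_i$ are arbitrary states on $A^n$ and $B^n$. It is *uniform* if $p_i=1/M$. Let $R_n(u)$ be the least $\log M$ for which the output can have fidelity at least $e^{-u}$ with $\rho^{\otimes n}$. This is the correlation of formation of [3] with error measured in purified distance:
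$$u=-\log(1-\varepsilon^2).$$
All our upper bounds use uniform codes, so the results hold for both kinds of seed.

Finally, $C^\varepsilon_{\max}(\rho)$ is the least $\log\lambda$ for which there are a state $\omega$ and a product decomposition $\sigma=\sum_xp_x\sigma_x$ with $P(\rho,\sigma)\le\varepsilon$ and $\sigma_x\le\lambda\omega$ for all $x$. As shown in [3], normalized $\sigma$ suffice.

## III. Main Results and Summary of Technical Barriers

**Theorem 1.** Let $\rho$ be a state on $AB$. Put $\kappa=1$ if $\rho$ has full rank, and $\kappa=2\sqrt d$ otherwise. There are $c,s_0>0$, depending only on $d$ and a lower bound on the nonzero eigenvalues of $\rho$, with the following property.

Suppose $0<u\le s_0n$ and $W(u/n)<\infty$; the latter is automatic for separable $\rho$. Let $0<\zeta\le\min\{u,1\}$ and $L=u+\log(2/\zeta)$. Then
$$nW\Big(\frac{\kappa u}n\Big)-c\sqrt{nu}\ \le\ R_n(u)\ \le\ nW\Big(\frac{u-\zeta}n\Big)+c\big(\sqrt{nL}+L\big).$$

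*Proof.* Lemma 11 is the upper bound and Lemma 12 is the lower bound. ∎

**Corollary 2.** Let $\rho$ be separable and $r<C(\rho)$. There is $s>0$ such that, for all $n$, every code with $\log M\le nr$ has fidelity less than $e^{-sn}$. Moreover, for every $\varepsilon\in(0,1)$,
$$\lim_{n\to\infty}\tfrac1nC^\varepsilon_{\max}(\rho^{\otimes n})=C(\rho).$$

The last assertion is the equipartition property conjectured in [3].

**Theorem 3.** Let $\rho$ be separable, fix $u>0$, and let $n\to\infty$.

1. There are $c_1,c_2>0$ such that
$$c_1n\Delta(1/n)-O(\sqrt n)\le nC(\rho)-R_n(u)\le c_2n\Delta(1/n)+O(\sqrt n).$$
2. If $\rho$ is a full-rank boundary state, then $n\Delta(u/n)=\Omega(\sqrt n\log n)$ and
$$R_n(u)=nC(\rho)-n\Delta(u/n)+O\big(\sqrt{n\log n}\big).$$
3. If $\rho$ is interior, then $R_n(u)=nC(\rho)+O(\sqrt n)$.

The same statements hold with $C^\varepsilon_{\max}(\rho^{\otimes n})$ in place of $R_n(u)$, where $u=-\log(1-\varepsilon^2)$.

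The cost at trace distance $\varepsilon\in(0,1)$ lies between $R_n(-2\log(1-\varepsilon))$ and $R_n(-\log(1-\varepsilon^2))$. The strong converse and items 1 and 3 therefore hold in trace distance too.

For an interior state $\rho$, let
$$\mathcal K=\{K=K^\dagger:\ \operatorname{Tr}K\sigma\ge H(\sigma)\ \ \forall\sigma\in\mathcal P,\quad\operatorname{Tr}K\rho=g(\rho)\}.$$
Let $\mathcal M$ be the set of probability measures $\mu$ on $\mathcal P$ with mean $\rho$ and $\int H\,d\mu=g(\rho)$. These are the dual and primal optimizers for $g(\rho)$. Define $V=\min_{K\in\mathcal K}\max_{\mu\in\mathcal M}V(K,\mu)$, where
$$V(K,\mu)=\operatorname{Tr}\rho\,\big(K+\log\rho+C(\rho)\big)^2+\int\operatorname{Tr}\sigma(K+\log\sigma)^2\,\mu(d\sigma).$$

**Theorem 4.** Let $\rho$ be interior and not a product state. Then $V>0$. If $u_n\to\infty$ and $u_n/n\to0$, then
$$R_n(u_n)=nC(\rho)-(1+o(1))\sqrt{2nVu_n}.$$

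The following examples show that larger corrections do occur. The first is the Werner state at the separability threshold, which also appears in [3].

**Proposition 5.** Let $k\ge2$. On $\mathbb C^k\otimes\mathbb C^k$, let $\rho$ be the equal mixture of the normalized symmetric and antisymmetric projectors. For fixed $u>0$,
$$R_n(u)=n\log\frac{k\sqrt{k^2-1}}{\lfloor k^2/4\rfloor}-\big(\lceil k/2\rceil+o(1)\big)\sqrt{un}\,\log n.$$

**Proposition 6.** For each integer $m\ge2$ there is a rank-deficient separable state $\rho$ on $\mathbb C^3\otimes\mathbb C^{m+1}$ such that, for every fixed $u>0$,
$$nC(\rho)-R_n(u)=\Theta\big(n^{1-1/(2m)}\big).$$

*Remark.* It matters that the error and the smoothing use the same metric. The upper bound in the main theorem of [3] pairs trace-norm error $\varepsilon$ with purified radius $\sqrt{\varepsilon_1}$, for any $\varepsilon_1<\varepsilon$. The cost in that bound is at least $R_n(-2\log(1-\varepsilon/2))$, whereas $C_{\max}^{\sqrt{\varepsilon_1}}(\rho^{\otimes n})\le R_n(-\log(1-\varepsilon_1))$ by (13) below. If $\varepsilon_1>\varepsilon-\varepsilon^2/4$, Proposition 5 makes the difference unbounded, so that radius must be reduced. We do not use that bound.

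**Technical Difficulties.** The states $\alpha_i,\beta_i$ have no tensor structure across copies, and a joint measurement of one copy can entangle the remaining ones across the two parties. We therefore test codes only against separable operators, for which induction over copies is possible. This restriction loses little. The operator that witnesses the fidelity between a full-rank $\rho$ and a nearby state is close to the identity, and so it is separable.

## IV. A Rényi Wyner Common Information

For $t\in(0,1)$ and $G\ge0$, define
$$N_t(G)=\max_{\sigma\in\mathcal P}\operatorname{Tr}G\sigma^{1-t},$$
$$C_t(\rho)=\sup_{G>0\text{ separable}}-\frac1t\log\Big(N_t(G)\,\|G^{-1/2}\rho G^{-1/2}\|_{1/(1-t)}\Big).$$

**Theorem 7.** For every state $\rho$, all $n\ge1$, $u\ge0$ and $t\in(0,1)$,
$$R_n(u)\ge nC_t(\rho)-u/t.$$

We first show that $N_t$ tensorizes.

**Lemma 8.** Let $\omega_{12}\ge0$, let $a\ge0$ act on system 1, and let $\theta\in(0,1)$. Then
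$$\big\|\operatorname{Tr}_1[(a\otimes\mathbb 1)\omega_{12}^\theta]\big\|_{1/\theta}\le\operatorname{Tr}a\,\omega_1^\theta.$$

*Proof.* By the triangle inequality and continuity, assume $a=|v\rangle\langle v|$ and $\omega_{12}>0$. Put $|w\rangle=\omega_1^{\theta/2}|v\rangle$ and
$$f(z)=\omega_{12}^{z/2}\big(\omega_1^{-z/2}|w\rangle\otimes\mathbb 1_2\big).$$
This function is holomorphic and bounded on $0\le\operatorname{Re}z\le1$. On $\operatorname{Re}z=0$ we have $\|f(z)\|_\infty=\|w\|$. On $\operatorname{Re}z=1$,
$$\|f(z)\|_2^2=\langle w|\omega_1^{-\bar z/2}\omega_1\omega_1^{-z/2}|w\rangle=\|w\|^2.$$
The three-line theorem for Schatten norms [15] bounds $\|f(\theta)\|_{2/\theta}$ by the geometric mean of these boundary bounds, with weights $1-\theta$ and $\theta$. Thus $\|f(\theta)\|_{2/\theta}\le\|w\|$. The operator in the statement is $f(\theta)^\dagger f(\theta)$, and $\|w\|^2=\operatorname{Tr}a\omega_1^\theta$. ∎

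**Lemma 9.** If $G$ is separable on $A_1B_1$ and $G'\ge0$ acts on $A_2B_2$, then $N_t(G\otimes G')=N_t(G)N_t(G')$.

*Proof.* Tensor products of optimizers give "$\ge$". For the other direction, put $\theta=1-t$. By homogeneity, all $X,Y\ge0$ satisfy
$$\operatorname{Tr}G'(X\otimes Y)\le N_t(G')\|X\|_{1/\theta}\|Y\|_{1/\theta}.$$
Write $G=\sum_xa_x\otimes b_x$ with $a_x,b_x\ge0$. For states $\alpha$ on $A_1A_2$ and $\beta$ on $B_1B_2$, Lemma 8 gives
$$\begin{aligned}\operatorname{Tr}(G\otimes G')(\alpha^\theta\otimes\beta^\theta)&=\sum_x\operatorname{Tr}G'\big(\operatorname{Tr}_1[a_x\alpha^\theta]\otimes\operatorname{Tr}_1[b_x\beta^\theta]\big)\\&\le N_t(G')\sum_x\operatorname{Tr}[a_x\alpha_1^\theta]\operatorname{Tr}[b_x\beta_1^\theta]\\&\le N_t(G')N_t(G).\qquad∎\end{aligned}$$

*Proof of Theorem 7.* First take $n=1$ and any $G>0$. Let $\sigma=\sum_{i=1}^Mp_i\sigma_i$ with $\sigma_i\in\mathcal P$, and put $q=1/(1+t)$. Hölder's inequality applied to $\sigma^{1/2}G^{1/2}\cdot G^{-1/2}\rho^{1/2}$ gives
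$$F(\rho,\sigma)\le\|G^{1/2}\sigma G^{1/2}\|_q\,\|G^{-1/2}\rho G^{-1/2}\|_{1/(1-t)}.$$
We have $\operatorname{Tr}(X+Y)^q\le\operatorname{Tr}X^q+\operatorname{Tr}Y^q$ for $X,Y\ge0$ (McCarthy's inequality), and $\sum_ip_i^q\le M^{1-q}$. Therefore
$$\|G^{1/2}\sigma G^{1/2}\|_q\le M^t\max_i\|\sigma_i^{1/2}G^{1/2}\|_{2q}^2.$$
Since $1/(2q)=t/2+1/2$, Hölder's inequality also gives
$$\|\sigma_i^{1/2}G^{1/2}\|_{2q}^2\le\|\sigma_i^{t/2}\|_{2/t}^2\,\|\sigma_i^{(1-t)/2}G^{1/2}\|_2^2=\operatorname{Tr}G\sigma_i^{1-t}.$$
Together these yield the one-shot bound
$$F(\rho,\sigma)\le M^tN_t(G)\,\|G^{-1/2}\rho G^{-1/2}\|_{1/(1-t)}.\tag{6}$$
Now apply (6) to $\rho^{\otimes n}$ and $G^{\otimes n}$ with $G$ separable. Lemma 9 gives $N_t(G^{\otimes n})=N_t(G)^n$, and taking logarithms proves the theorem. ∎

## V. Derivation of the Finite-Blocklength Rate

### A. Achievability

**Lemma 10.** Let $\tau=\sum_jp_j\tau_j$ be a finite ensemble in dimension $d$, and let $I=H(\tau)-\sum_jp_jH(\tau_j)$. Let $0<\delta\le1/2$ and $L=\log(1/\delta)$. There is an $M$ with $\log M\le nI+c_d(\sqrt{nL}+L)$ such that independent words $\mathbf j_1,\dots,\mathbf j_M\sim p^{\otimes n}$ satisfy
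$$\mathbb E\Big\|\frac1M\sum_i\tau_{\mathbf j_i}-\tau^{\otimes n}\Big\|_1\le\delta.$$
Here $\tau_{\mathbf j}$ is the tensor product along the word $\mathbf j$.

*Proof.* Draw an eigenvalue $\lambda$ of a $d$-dimensional state with probability $\lambda$. Then $Y=-\log\lambda$ is nonnegative and $\mathbb Ee^{Y/2}\le\sqrt d$. The same holds if the state is itself random. Put $\xi=\delta^2/144$. By Bernstein's inequality there is $a=O(\sqrt{nL}+L)$, with constant depending only on $d$, such that a sum of $n$ independent copies of $Y$ is within $a$ of its mean with probability at least $1-\xi$.

Let $\Pi$ project onto the eigenvalues of $\tau^{\otimes n}$ that are at least $e^{-nH(\tau)-a}$. Let $\hat\tau_{\mathbf j}$ be the part of $\tau_{\mathbf j}$ with eigenvalues at most $e^{-n\sum_jp_jH(\tau_j)+a}$, and put $S_{\mathbf j}=\Pi\hat\tau_{\mathbf j}\Pi$. The gentle measurement lemma gives $\mathbb E\|S_{\mathbf j}-\tau_{\mathbf j}\|_1\le\xi+2\sqrt\xi$. By independence,
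$$\mathbb E\Big\|\frac1M\sum_iS_{\mathbf j_i}-\mathbb ES_{\mathbf j}\Big\|_1\le\sqrt{\frac{\operatorname{Tr}\Pi\cdot\mathbb E\operatorname{Tr}S_{\mathbf j}^2}M}\le\sqrt{\frac{e^{nI+2a}}M}.$$
With $M=\lceil4\delta^{-2}e^{nI+2a}\rceil$, the total error is at most $2(\xi+2\sqrt\xi)+\delta/2\le\delta$. ∎

**Lemma 11.** The upper bound in Theorem 1 holds with a uniform code.

*Proof.* We may assume $W((u-\zeta)/n)$ is finite. Let $\sigma$ attain it. Apply Lemma 10 to an optimal product decomposition of $\sigma$ with $\delta=e^{-u}\zeta^2/4$, so that $\log(1/\delta)\le2(u+\log(2/\zeta))$. By (3), some codebook has root fidelity with $\rho^{\otimes n}$ at least
$$e^{-(u-\zeta)/2}-\sqrt\delta\ge e^{-u/2}.\qquad∎$$

### B. Converse

**Lemma 12.** The lower bound in Theorem 1 holds.

*Proof.* Implicit constants and the smallness of $s_0$ depend only on the parameters allowed in Theorem 1. Fix $s$ with $\kappa u/n<s\le2\kappa s_0$. We choose a penalized optimizer, take the gradient of the fidelity there, and use that gradient in Theorem 7.

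*Step 1: the optimizer.* The concave function $\Gamma$ is finite on $[u/n,\infty)$, so it has a supergradient $\ell\in[0,\infty)$ at $s$. Put $t=\min\{\sqrt s,1/\ell\}$ and
$$\Psi(\sigma)=\log F(\rho,\sigma)+tg(\sigma),\qquad\sigma\in\mathrm{Sep}.$$
This function attains its maximum. If $x=-\log F(\rho,\sigma)$ is finite, then
$$\Psi(\sigma)\le-x+t\Gamma(x)\le-s+t\Gamma(s)-(1-t\ell)(x-s).$$
On the other hand, an optimizer of $\Gamma(s)$ has $\Psi\ge-s+t\Gamma(s)$.

If $t\ell=1$, that optimizer maximizes $\Psi$ and has $x=s$. If $t\ell<1$, then $t=\sqrt s$ and every maximizer has $x\le s$. In both cases there is a maximizer $\sigma_*$ whose value $x_*$ satisfies
$$0\le s-x_*\le t\sqrt s,\qquad g(\sigma_*)\le\Gamma(s).\tag{7}$$

*Step 2: the gradient.* Let $\Pi$ be the support projector of $\rho$. Since $\|\sigma_*-\rho\|_1\le2\sqrt s$, the operator
$$Q=\rho^{1/2}\sigma_*\rho^{1/2}=\rho^2+O(\sqrt s)$$
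is positive definite on that support. Hence $\log F(\rho,\cdot)$ is differentiable at $\sigma_*$, with gradient
$$G_*=e^{x_*/2}\rho^{1/2}Q^{-1/2}\rho^{1/2}=\Pi+O(\sqrt s).$$
Inverses are taken on the support. From $\operatorname{Tr}\sqrt Q=e^{-x_*/2}$ we obtain
$$\operatorname{Tr}G_*\sigma_*=1,\qquad\operatorname{Tr}\rho G_*^{-1}=e^{-x_*}.$$
For $\sigma\in\mathcal P$ and $y\in[0,1]$, concavity gives $g((1-y)\sigma_*+y\sigma)\ge(1-y)g(\sigma_*)+yH(\sigma)$. Letting $y\downarrow0$ and using the optimality of $\sigma_*$, we find
$$\operatorname{Tr}G_*\sigma+tH(\sigma)\le1+tg(\sigma_*)\le1+t\Gamma(s).\tag{8}$$

*Step 3: the test.* Put $\lambda=1$ if $\rho$ has full rank, and $\lambda=d^{-1/2}$ otherwise. Set
$$G=(1-\lambda)\mathbb 1+\lambda G_*,\qquad t'=\lambda t.$$
In both cases $G>0$ and $\|G-\mathbb 1\|_2\le1$, so $G$ is separable. Also $\|G\|_\infty\le1+O(\sqrt s)$.

For every state $\sigma$, the operator $\sigma^{1-t'}-\sigma$ is positive semidefinite, with trace $t'H(\sigma)+O(t'^2)$ uniformly in $\sigma$. Thus (8) gives
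$$\log N_{t'}(G)\le t'\Gamma(s)+O(t'\sqrt s).\tag{9}$$

Next, $Y=G^{-1/2}\rho G^{-1/2}$ is supported on $\Pi$ and equals $\rho+O(\sqrt s)$. Convexity of $z\mapsto1/z$ gives
$$\operatorname{Tr}Y\le1-\lambda+\lambda e^{-x_*}\le e^{-x_*/\kappa},$$
where the rank-deficient case uses $1-e^{-x_*}\ge x_*/2$. Expanding the norm in $t'$,
$$\begin{aligned}\log\|Y\|_{1/(1-t')}&=\log\operatorname{Tr}Y-t'H(Y/\operatorname{Tr}Y)+O(t'^2)\\&\le-x_*/\kappa-t'H(\rho)+O(t'\sqrt s).\end{aligned}\tag{10}$$

Insert (9) and (10) in Theorem 7, and use $u\le ns/\kappa$:
$$R_n(u)\ge n\big(H(\rho)-\Gamma(s)\big)-\frac{n(s-x_*)}{\kappa t'}-O(n\sqrt s).$$
Since $\kappa t'\ge t$, equations (7) and (5) give $R_n(u)\ge nW(s)-O(n\sqrt s)$. Let $s\downarrow\kappa u/n$ and use the right-continuity of $W$. ∎

## VI. On the Asymptotics of Distributed Source Simulation

### A. Second-Order Term and Strong Converse

*Proof of Theorem 3.* Put $\Lambda(s)=\Gamma(s)-\Gamma(0)$. This function is concave, nondecreasing and at most $\log d$, with $\Lambda(0)=0$. Together with (5), this gives, for $a>0$,
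$$\Delta(s)=\Lambda(s)+O(\sqrt s),\qquad\min\{1,a\}\Lambda(s)\le\Lambda(as)\le\max\{1,a\}\Lambda(s).\tag{11}$$
Item 1 follows from (11) and Theorem 1 with $\zeta=\min\{u/2,1\}$. A concave function is Lipschitz near an interior point. For interior $\rho$ we therefore have $\Lambda(s)=O(\sqrt s)$, which gives item 3.

For item 2, use Theorem 1 with $\kappa=1$ and $\zeta=1/n$. By (11),
$$n\big|\Lambda((u\pm1/n)/n)-\Lambda(u/n)\big|\le(\log d)/u,\tag{12}$$
and the expansion follows.

To bound $\Delta$ from below, take an optimal decomposition $\rho=\sum_wp_w\sigma_w$ with $p_w>0$. No $\sigma_w$ has full rank, since it would then be interior, and so would $\rho$. Mix each local factor of each $\sigma_w$ with weight $x$ of the maximally mixed state. At least one zero eigenvalue of a local factor becomes $x/|A|$ or $x/|B|$. The entropy of each $\sigma_w$ thus increases by at least $d^{-1}x\log(1/x)-O(x)$.

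The average state moves by $O(x)$. As $\rho$ has full rank, $F(\rho,\cdot)$ is smooth near its maximum at $\rho$, so the new average has fidelity $1-O(x^2)$. Taking $x$ to be a small multiple of $\sqrt s$ gives $\Lambda(s)=\Omega(\sqrt s\log(1/s))$. This completes item 2.

For $C_{\max}^\varepsilon$, we use the comparison of [3] in a single metric:
$$R_n(u+1/n)-O(\log n)\le C^\varepsilon_{\max}(\rho^{\otimes n})\le R_n(u).\tag{13}$$
For the upper bound, the states of a code satisfy $\sigma_i\le M\omega$ with $\omega=M^{-1}\sum_i\sigma_i$. For the lower bound, let $\sigma=\sum_xp_x\sigma_x$ with $\sigma_x\le\lambda\omega$ be optimal. Let $\hat\sigma$ be the average of $M$ independent samples from this ensemble. Then
$$\mathbb E\|\hat\sigma-\sigma\|_1^2\le\mathbb E\|\omega^{-1/2}(\hat\sigma-\sigma)\|_2^2\le\frac1M\sum_xp_x\operatorname{Tr}\sigma_x\omega^{-1}\sigma_x\le\frac\lambda M.$$
By (3), $M=O(n^4\lambda)$ suffices for fidelity $e^{-u-1/n}$. Theorem 1 and (11)–(13) now give all three items for $C^\varepsilon_{\max}$. ∎

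*Proof of Corollary 2.* Right-continuity gives $W(s)\to C(\rho)$ as $s\downarrow0$. Choose $s\in(0,s_0]$ with $W(\kappa s)-c\sqrt s>r$. Theorem 1 gives $R_n(ns)>nr$ for every $n$, which is the first claim. The second follows from Theorem 3, since $\Delta(1/n)\to0$. ∎

### B. Dispersion of Interior States

We need an achievability bound suited to small fidelity.

**Lemma 13.** Let $G>0$ and $\sigma_j\in\mathcal P$. Put $\rho'=G^{-1/2}\rho G^{-1/2}$ and $\sigma_j'=G^{1/2}\sigma_jG^{1/2}$. Let $\tau=\sum_jp_j\tau_j$ and $I$ be as in Lemma 10. Suppose that in each pair $(\tau,\rho')$ and $(\tau_j,\sigma_j')$ the operators commute, have the same support, and have logarithms differing there by at most $b$ in operator norm. Then
$$R_n\big(nE+8b\sqrt n+\log4\big)\le nI+c_d\sqrt n,\qquad E=D(\tau\|\rho')+\sum_jp_jD(\tau_j\|\sigma_j').$$

*Proof.* Write $E_0=D(\tau\|\rho')$ and $E_1=E-E_0$. In common eigenbases, discard the eigenvectors on which the total log-likelihood ratio exceeds its mean by more than $4b\sqrt n$. This gives
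$$\hat\tau\le\tau^{\otimes n},\qquad\hat\tau\le e^{nE_0+4b\sqrt n}\rho'^{\otimes n},$$
$$\hat\tau_{\mathbf j}\le\tau_{\mathbf j},\qquad\hat\tau_{\mathbf j}\le e^{nE_1+4b\sqrt n}\sigma'_{\mathbf j}.$$
By Chebyshev's inequality, the discarded trace is at most $1/16$ in each line, on average over $\mathbf j$ in the second.

Lemma 10 with $\delta=1/16$ gives a codebook of the stated size for which $S=M^{-1}\sum_i\hat\tau_{\mathbf j_i}$ satisfies $\|S-\tau^{\otimes n}\|_1\le1/8$. By (2), $F(\hat\tau,S)\ge1/4$. By (1) and monotonicity,
$$F\Big(\rho^{\otimes n},\frac1M\sum_i\sigma_{\mathbf j_i}\Big)\ge\tfrac14e^{-nE-8b\sqrt n}.\qquad∎$$

*Proof of Theorem 4.* Write $C=C(\rho)$ and $X\circ Y=(XY+YX)/2$.

**a) Preliminaries.** The set $\mathcal K$ is the superdifferential of $g$ at the interior point $\rho$. It is therefore nonempty, compact and convex, and the derivative of $g$ in a traceless direction $X$ is $\min_{K\in\mathcal K}\operatorname{Tr}KX$ [21, Theorem 23.4].

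The function $V(K,\mu)$ is continuous, convex in $K$ and affine in $\mu$, so it has a saddle point $(K,\mu)$. Both $V(\cdot,\mu)$ and membership in $\mathcal M$ depend only on the $\mu$-averages of $\sigma$, $\sigma\log\sigma$ and $\operatorname{Tr}\sigma\log^2\sigma$. By Carathéodory's theorem we may take $\mu$ to be a finite ensemble $\{p_w,\sigma_w\}$.

Put $f(\omega)=\operatorname{Tr}K\omega-H(\omega)$. Then $f\ge0$ on $\mathcal P$ and $f(\rho)=-C$. Let $\mathcal Z$ be the zero set of $f$ in $\mathcal P$. A measure on $\mathcal P$ with mean $\rho$ belongs to $\mathcal M$ exactly when it is supported on $\mathcal Z$. Each local factor of a state in $\mathcal Z$ minimizes a free energy, so it is a Gibbs state and has full rank. If $V=0$, then every $\sigma_w$ equals $e^{-K}$ and $\rho$ is a product state. Thus $V>0$.

For a full-rank state $\omega$ and real $t$ near zero, define
$$Y_t=e^{tK/2}\omega e^{tK/2},\qquad\phi_\omega(t)=\log\|Y_t\|_{1/(1-t)},\qquad\omega[t]=\frac{Y_t^{1/(1-t)}}{\operatorname{Tr}Y_t^{1/(1-t)}}.$$
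Let $J_\omega=K+\log\omega-f(\omega)$. Differentiation gives
$$\omega[t]=\omega+t\,\omega\circ J_\omega+O(t^2),\qquad\phi_\omega'(t)=f(\omega[t]).$$
Consequently, locally uniformly in $K$,
$$\phi_\omega(t)=tf(\omega)+\tfrac{t^2}2\operatorname{Tr}\omega J_\omega^2+O(t^3),\qquad f(\omega[t])=f(\omega)+t\operatorname{Tr}\omega J_\omega^2+O(t^2).\tag{14}$$
Directly from the definitions,
$$\log\omega[t]-\log Y_t=t\log\omega[t]-\phi_\omega(t).\tag{15}$$
In this notation, $V=\operatorname{Tr}\rho J_\rho^2+\sum_wp_w\operatorname{Tr}\sigma_wJ_{\sigma_w}^2$.

**b) Converse.** Fix a Hermitian $K'$ and take $G=e^{-t(K+tK')}$, which is separable for small $t>0$. The function $v(\sigma)=\operatorname{Tr}\sigma(K+\log\sigma)^2$ extends continuously to all states. Uniformly in $\sigma$,
$$\operatorname{Tr}G\sigma^{1-t}=1-tf(\sigma)+t^2\big(\tfrac12v(\sigma)-\operatorname{Tr}K'\sigma\big)+O(t^3).$$
Maximizers over $\mathcal P$ approach $\mathcal Z$ as $t\downarrow0$, so
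$$\log N_t(G)\le t^2\max_{\sigma\in\mathcal Z}\big(\tfrac12v(\sigma)-\operatorname{Tr}K'\sigma\big)+o(t^2).$$
Applying (14) with $K+tK'$ in place of $K$ gives
$$\log\|G^{-1/2}\rho G^{-1/2}\|_{1/(1-t)}=-tC+t^2\big(\operatorname{Tr}K'\rho+\tfrac12\operatorname{Tr}\rho J_\rho^2\big)+O(t^3).$$
By the minimax theorem over probability measures on the compact set $\mathcal Z$,
$$\inf_{K'}\max_{\sigma\in\mathcal Z}\big(\tfrac12v(\sigma)+\operatorname{Tr}K'(\rho-\sigma)\big)=\tfrac12\max_{\mu'\in\mathcal M}\int v\,d\mu'.$$
Hence $C_t(\rho)\ge C-tV/2-o(t)$. Theorem 7 with $t=\sqrt{2u_n/(nV)}$ gives the required lower bound.

**c) Achievability.** Define the traceless operator
$$X=\rho\circ J_\rho+\sum_wp_w\,\sigma_w\circ J_{\sigma_w}.$$
The gradient of $V(\cdot,\mu)$ at its minimizer $K$ is $2X$. Therefore $K$ also minimizes $\operatorname{Tr}\tilde KX$ over $\tilde K\in\mathcal K$, and
$$\operatorname{Tr}K(\rho+\theta X)-g(\rho+\theta X)=o(\theta)\qquad(\theta\downarrow0).\tag{16}$$

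Take $G=e^{-tK}$, $\theta=\sqrt t$, $\tau=\rho[t]$ and $\tau_w=\sigma_w[-t]$. The $\tau_w$ need not average to $\tau$, so we add a correction $\nu$, defined by
$$\tau=(1-\theta)\sum_wp_w\tau_w+\theta\nu.$$
Since $\tau-\sum_wp_w\tau_w=tX+O(t^2)$, both $\nu$ and
$$\nu^\circ=G^{-1/2}\nu G^{-1/2}/\operatorname{Tr}G^{-1}\nu$$
equal $\rho+\theta X+O(t)$. For small $t$ they are separable states.

Let $\nu^\circ=\sum_z\pi_z\sigma_z$ attain $g(\nu^\circ)$. By (16) and the local Lipschitz continuity of $g$,
$$\sum_z\pi_zf(\sigma_z)=o(\theta).$$
Put $\sigma_z'=G^{1/2}\sigma_zG^{1/2}$ and $\tau_z=\sigma_z'/\operatorname{Tr}\sigma_z'$. Then $\nu=\sum_z\pi_z'\tau_z$ with $\pi_z'=\pi_z(1+O(t))$. Since $P(\tau_z,\sigma_z)=O(t)$, equation (4) gives, uniformly in $z$,
$$f(\tau_z)=f(\sigma_z)+O(t),\qquad D(\tau_z\|\sigma_z')-tH(\tau_z)=tf(\sigma_z)+O(t^2).$$
Summed with weights $\theta\pi_z'$, these quantities are $o(t)$ and $o(t^2)$ respectively.

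Apply Lemma 13 to the ensemble with weights $(1-\theta)p_w$ and $\theta\pi_z'$. By (15), its hypotheses hold with $b=O(t)$. Equations (14) and (15) give
$$I=(1-\theta)\sum_wp_wf(\tau_w)-f(\tau)+o(t)=C-tV+o(t),$$
$$E+tI=-\phi_\rho(t)-(1-\theta)\sum_wp_w\phi_{\sigma_w}(-t)+o(t^2)=tC-\tfrac12t^2V+o(t^2).$$
Thus $E=t^2V/2+o(t^2)$.

Fix $\delta\in(0,1)$ and set $t=(1-\delta)\sqrt{2u_n/(nV)}$. Then $nE+8b\sqrt n+\log4=((1-\delta)^2+o(1))u_n$, which is eventually at most $u_n$. Hence
$$R_n(u_n)\le nC-(1-\delta-o(1))\sqrt{2nVu_n}.$$
Letting $\delta\downarrow0$ completes the proof. ∎

## VII. Extending to Many Receivers

Fix any number of receivers. Let $\mathcal P$ consist of the fully product states, and let $d$ be the total dimension. The fully separable operators contain a Hilbert–Schmidt ball about the identity, of some radius $r\in(0,1]$ depending only on the local dimensions [19].

Theorems 1, 3, 4 and 7 and Corollary 2 then hold, with $\kappa=2\sqrt d/r$ in the rank-deficient case. Only two steps change. In Lemma 9, apply Lemma 8 to every receiver. In Step 3 of Lemma 12, take $\lambda=r/\sqrt d$ for rank-deficient $\rho$, and decrease $s_0$ so that $\|G-\mathbb 1\|_2\le r$ for full-rank $\rho$.

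## VIII. Conclusion and Open Problems

At fixed error, the cost of simulating $n$ copies of a separable state is governed, up to terms of order about $\sqrt n$, by the common information of single-copy states at purified distance of order $n^{-1/2}$. This yields the strong converse. It also explains why the second-order term can exceed $\sqrt n$: the common information need not be Lipschitz at the boundary of the separable set.

Three questions are not settled here. We have not found the coefficient of $\sqrt n$ at fixed error for interior quantum states. We do not know whether $\kappa=1$ is possible for all rank-deficient states. Finally, our exact coefficients are for purified distance; in trace distance we obtain only orders of growth.

## Appendix: The Boundary Examples

### Proof of Proposition 5

Let $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. Let $\rho_x$ be the Werner state in which the swap operator has expectation $x$. It is separable exactly when $x\ge0$ [20], so $\rho=\rho_0$ is a full-rank boundary state. We have
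$$H(\rho)=\log\big(k\sqrt{k^2-1}\big),\qquad F(\rho,\rho_x)=\tfrac12\big(1+\sqrt{1-x^2}\big).$$
Averaging over $U\otimes U$ decreases neither $g$ nor the fidelity with $\rho$. Thus $\Gamma(s)$ is the maximum of $g(\rho_x)$ over $0\le x\le2\sqrt s\,(1+O(s))$. We claim that $g(\rho_0)=\log(ab)$ and
$$g(\rho_x)=\log(ab)+(b+o(1))\,x\log(1/x).\tag{17}$$

For the lower bound, let $\pi_a,\pi_b$ be maximally mixed on orthogonal subspaces of dimensions $a,b$. The product state $((1-bx)\pi_a+bx\pi_b)\otimes\pi_b$ averages to $\rho_x$ and has entropy at least $\log(ab)+h(bx)$.

For the upper bound, fix $\delta>0$. By Jensen's inequality, it suffices to find $c_\delta$ such that every product state satisfies
$$H(\alpha)+H(\beta)\le\log(ab)+(b+\delta)x\log(1/x)+c_\delta x,\qquad x=\operatorname{Tr}\alpha\beta.\tag{18}$$
Dephasing $\beta$ in an eigenbasis of $\alpha$ preserves $x$ and does not lower the entropy. We may therefore work with probability vectors $p,q$.

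Only pairs with small $x$ and $H(p)+H(q)\ge\log(ab)$ need consideration. By compactness, such pairs are close to uniform distributions on complementary sets $S,S^c$, of sizes $a,b$ in some order. Put $y=p(S^c)$ and $z=q(S)$. For small enough $x$,
$$x\ge y\min_{S^c}q+z\min_Sp\ge\frac{y+z}{b+\delta},$$
while
$$H(p)+H(q)\le\log(ab)+(y+z)\log\frac1{y+z}+O(y+z).$$
This proves (18), and hence the claim.

It follows that $C(\rho)=H(\rho)-\log(ab)$ and $\Delta(s)=(b+o(1))\sqrt s\log(1/s)$. Item 2 of Theorem 3 finishes the proof. ∎

### Proof of Proposition 6

**a) The state.** Let $A=\mathbb C^2\oplus\mathbb C|2\rangle$. Let $B$ be the symmetric subspace of $m$ qubits, with Dicke basis $e_0=|0\rangle^{\otimes m},e_1,\dots,e_m=|1\rangle^{\otimes m}$. Write $[v]=|v\rangle\langle v|$, and put
$$\psi_\theta=\cos\theta|0\rangle+\sin\theta|1\rangle,\qquad b_\theta=\psi_\theta^{\otimes m},\qquad v_\theta=\psi_\theta\otimes b_\theta.$$
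For $\theta_j=j\pi/(m+2)$ with $0\le j\le m+1$, the vectors $v_{\theta_j}$ form a basis of the symmetric subspace $S_1$ of $m+1$ qubits, by Vandermonde's determinant. The operator
$$T=\sum_{j=0}^{m+1}[v_{\theta+\theta_j}]$$
does not depend on $\theta$, because the entries of $[v_\theta]$ are trigonometric polynomials in $2\theta$ of degree at most $m+1$.

Choose a state $\eta$ with support $S_2=e_m^\perp\subset B$ and $\operatorname{Re}\langle e_0|\log\eta|e_1\rangle>0$. Set $y=\exp\langle e_0|\log\eta|e_0\rangle\in(0,1)$ and $x=1-y$. With $Z$ the normalizing constant, define
$$\rho=Z^{-1}\big(xT+[2]\otimes(y[e_0]+\eta)\big),\qquad g_0=Z^{-1}\big(h(x)+H(\eta)\big).$$
This state is separable and rank-deficient. We show that $g(\rho)=g_0$ and $\Gamma(s)-g_0=\Theta(s^{1/(2m)})$. The proposition then follows from (11) and item 1 of Theorem 3.

**b) Lower bound.** Let $b_\theta'$ be the normalized projection of $b_\theta$ onto $S_2$, so that $\|b_\theta-b_\theta'\|=O(\theta^m)$. For small $\theta\ge0$, the operator $\eta_\theta=\eta+y[e_0]-y[b_\theta']$ is a state on $S_2$. Put
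$$\sigma_\theta=Z^{-1}\big(xT+[2]\otimes(y[b_\theta]+\eta_\theta)\big).$$
Replacing $[b_\theta]$ by $[b_\theta']$ in this formula gives $\rho$. Joint concavity of $\sqrt F$ therefore gives $F(\rho,\sigma_\theta)=1-O(\theta^{2m})$.

Now $Z\sigma_\theta$ is the sum of $(x[\psi_\theta]+y[2])\otimes[b_\theta]$, the state $[2]\otimes\eta_\theta$, and positive multiples of pure product states. Since $b_\theta'=e_0+\sqrt m\,\theta e_1+O(\theta^2)$,
$$g(\sigma_\theta)\ge\frac{h(x)+H(\eta_\theta)}Z=g_0+\frac{2y\sqrt m}Z\operatorname{Re}\langle e_0|\log\eta|e_1\rangle\,\theta+O(\theta^2).$$
Thus $g(\rho)\ge g_0$ and $\Gamma(s)\ge g_0+\Omega(s^{1/(2m)})$.

**c) Upper bound.** Choose $w\in S_1$ with $\langle w|v_{\theta_j}\rangle=\delta_{j0}$. Let $K_1=\log(1/x)[w]$. Let $K_2=-\log\eta$ on $S_2$, extended by zero, and put $K=K_1+[2]\otimes K_2$. Then $\operatorname{Tr}K\rho=g_0$. Write $\ell(\sigma)$ for the weight of $\sigma$ outside the support of $\rho$. We claim that
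$$H(\sigma)-\operatorname{Tr}K\sigma\le O\big(\ell(\sigma)^{1/(2m)}\big)\qquad(\sigma\in\mathcal P).\tag{19}$$

Let $\sigma=\alpha\otimes\beta$. Pinching $\alpha$ onto the two summands of $A$ preserves $\ell$ and $\operatorname{Tr}K\sigma$, and does not lower the entropy. So assume $\alpha=p\alpha_1\oplus(1-p)[2]$. Let $\ell_1$ be the weight of $\alpha_1\otimes\beta$ outside $S_1$, and let $\ell_2=\langle e_m|\beta|e_m\rangle$. Then $\ell=p\ell_1+(1-p)\ell_2$, and the left side of (19) equals
$$\Phi=h(p)+p\Phi_1+(1-p)\Phi_2,$$
$$\Phi_1=H(\alpha_1\otimes\beta)-\operatorname{Tr}K_1(\alpha_1\otimes\beta),\qquad\Phi_2=H(\beta)-\operatorname{Tr}K_2\beta.$$

Let $\beta_1$ be the common one-qubit marginal of $\beta$. The singlet projector on any two of the qubits annihilates $S_1$, so $\operatorname{Tr}\alpha_1\beta_1\ge1-2\ell_1$. A top eigenvector $\psi$ of $\beta_1$ then satisfies
$$\langle\psi|\beta_1|\psi\rangle\ge1-2\ell_1,\qquad\langle\psi|\alpha_1|\psi\rangle\ge1-4\ell_1.$$
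By a union bound, $\alpha_1\otimes\beta$ is within purified distance $O(\sqrt{\ell_1})$ of $[\psi]^{\otimes(m+1)}$. As $K_1\ge0$, equation (4) gives $\Phi_1\le O(\sqrt{\ell_1})$.

Likewise, $\beta$ is within purified distance $\sqrt{\ell_2}$ of a state on $S_2$. On such states $\Phi_2=-D(\cdot\|\eta)\le0$, so in general $\Phi_2\le O(\sqrt{\ell_2})$. Hence
$$\Phi\le h(p)+O(\sqrt\ell).\tag{20}$$

Put $\delta=\max\{\ell_1,\ell_2\}$. Applying (3) to the fidelity with $[e_m]$ gives $|\langle1|\psi\rangle|^m=O(\sqrt\delta)$. So $\alpha_1\otimes\beta$ is within purified distance $O(\delta^{1/(2m)})$ of $[v_0]$. At that state, $\Phi_1=\log x$ and $\Phi_2=\log y$. Therefore
$$\Phi\le-D\big((p,1-p)\,\|\,(x,y)\big)+O\big(\delta^{1/(2m)}\big).\tag{21}$$

Let $p'=\min\{p,1-p\}$, so that $p'\delta\le\ell$. There are two cases.

- If $p'\ge\min\{x,y\}/2$, then $\delta=O(\ell)$, and (21) proves (19).
- Otherwise, the relative entropy in (21) is bounded away from zero. Then either $\Phi\le0$ or $\delta$ is bounded away from zero. In the latter case $p'=O(\ell)$, and (20) gives $\Phi\le O(\sqrt\ell)$.

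This proves (19). A separable $\sigma$ with $F(\rho,\sigma)\ge e^{-s}$ has $\ell(\sigma)\le s$ and $\operatorname{Tr}K\sigma\le g_0+O(\sqrt s)$. Averaging (19) over a product decomposition and using Jensen's inequality gives $g(\sigma)\le g_0+O(s^{1/(2m)})$. At $s=0$ this also gives $g(\rho)=g_0$. ∎
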